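# Strong Consistency of the Kernel Functional Estimator with Generalized Bandwidth

Claude

*Autonomous unpublished manuscript*

## – A Short Proof by Box Kernels –

**Abstract**

Weißbach (2004) proved an almost sure uniform error bound of order $\sqrt{\log(n)/(np_n)}+p_n$ for a kernel estimator that covers densities and hazard rates, with fixed or nearest neighbor bandwidth. We give a short proof in his setting: the target and the smoothing density are Lipschitz continuous, the latter is bounded away from zero, and their cumulative estimates obey a local oscillation bound. For a box kernel the estimate is trapped between the weighted masses of two intervals, and linearity gives the general case. The argument applies to every probability kernel of bounded variation supported in $[-1/2,1/2]$. For Weißbach's kernels it yields constants no larger than his.

*AMS subject classifications.* 62G07, 62N02.
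*Keywords.* Kernel smoothing, Density, Hazard rate, Nearest neighbor bandwidth, Uniform consistency, Bounded variation.

## 1 Introduction

The kernel estimator of Rosenblatt (1956) and Parzen (1962) spreads every observation over a window of the same length. Wagner (1975) and Breiman et al. (1977) let the length depend on the neighbors of the observation. For censored data, Schäfer (1985) gave a simplified consistency proof for a data-adaptive estimator, and Schäfer (1986) derived rates from the local behavior of the Kaplan-Meier estimator. Building on the latter, Weißbach (2004, 2006) covered densities and hazard rates, with or without censoring, by one theorem with explicit constants. Wied and Weißbach (2012) survey the consistency proofs for fixed and variable bandwidths.

Weißbach's proof replaces the random bandwidth by a deterministic function $r_n(t)$ and estimates three error terms. It needs the modulus of continuity of the kernel, Lipschitz estimates for $r_n(\cdot)$, and a bound, following Schäfer (1986), on the total variation of $t\mapsto K((t-x)/r_n(t))/r_n(t)$. We are not aware of a proof of the general theorem along other lines.

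We show that none of these ingredients is needed. On the range that matters for estimation at $x$, the random bandwidth is close to a single *number*. For a box kernel, one inclusion of intervals then controls the randomness of the bandwidth, its dependence on the location and the sampling error together. The actual kernel enters only at the end, as a superposition of boxes.

Both devices have precedents. Trapping a nearest neighbor bandwidth between two fixed ones goes back to Moore and Yackel (1977), whose bandwidth is attached to the point of estimation. The passage from intervals to functions of bounded variation is the inequality of Koksma (1942), familiar in kernel estimation as the partial integration of Nadaraya (1965). Our contribution is to take this step after the rescaling by the random bandwidth, so that only the variation of $K$ itself occurs.

## 2 Model and notation

The model is that of Weißbach (2004). Let $\Psi_n$ and $\tilde\Psi_n$ be real-valued, monotone, right-continuous processes on $\mathbb R$, estimating monotone functions $\Psi$ and $\tilde\Psi$. Each is identified with the nonnegative measure given by its absolute increments. We write $\Psi_n(I)$ for the mass of an interval $I$, and $\psi$, $\tilde\psi$ for the densities of $\Psi$, $\tilde\Psi$. The probability space is taken to be complete.

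Call $(t-\rho/2,\,t+\rho/2]$ the *window* of length $\rho$ about $t$. For a parameter $p_n>0$ the generalized bandwidth is

$$R_n(t):=\inf\left\{\rho>0:\ \tilde\Psi_n\big((t-\rho/2,\,t+\rho/2]\big)\ge p_n\right\},$$

and $\psi$ is estimated by

$$\psi_n(x):=\int_{\mathbb R}\frac1{R_n(t)}\,K\!\left(\frac{x-t}{R_n(t)}\right)d\Psi_n(t).$$

The kernel will vanish outside $[-1/2,1/2]$. Accordingly the integrand is zero whenever $R_n(t)<2|x-t|$, including the case $R_n(t)=0$.

The choice $\tilde\Psi_n(t)=t$ gives the fixed bandwidth $p_n$. The empirical distribution function or the Kaplan-Meier estimator, with $p_n=k/n$, gives a $k$-nearest neighbor bandwidth. The same two processes serve as $\Psi_n$ for a density, and the Nelson-Aalen estimator does so for a hazard rate.

## 3 Strong consistency

Put $\varepsilon_n:=\sqrt{\log(n)/(np_n)}$ and fix $A<B$. The assumptions are as follows.

**(A1)** On $[A,B]$ we have $0\le\psi\le M$ and $0<\tilde m\le\tilde\psi\le\tilde M$, and $\psi$, $\tilde\psi$ are Lipschitz continuous with constants $L_\psi$, $L_{\tilde\psi}$.

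**(A2)** $p_n\to0$ and $\varepsilon_n\to0$.

**(A3)** There is a finite $D\ge0$ such that, for each fixed $c>0$, almost surely

$$\limsup_{n\to\infty}\ \sup_{I\subset(A,B),\ \Psi(I)\le cp_n}\frac{|\Psi_n(I)-\Psi(I)|}{\sqrt{cp_n\log(n)/n}}\le D,$$

where $I$ runs over intervals. The same holds for $\tilde\Psi_n$ and $\tilde\Psi$ with a constant $\tilde D$.

**(A4)** $K$ is a probability density that vanishes outside $[-1/2,1/2]$ and has finite total variation $V(K)$ on $\mathbb R$.

**(A5)** $\Psi_n$ and $\tilde\Psi_n$ are symmetric functions of the first $n$ terms of an i.i.d. sequence.

In (A3) it is immaterial whether $I$ contains its endpoints, since every interval is a limit of half-open ones and $\Psi$ is continuous. Assumption (A3) is Weißbach's condition (6), in the form in which his proof uses it (see Remark 1). Assumption (A5) is implicit in his appeal to the zero-one law, and serves only to make the limit superior below nonrandom.

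**Theorem 3.1** *Assume (A1)–(A4), let $[a,b]\subset(A,B)$ and put*

$$\Lambda:=\limsup_{n\to\infty}\frac{\sup_{x\in[a,b]}|\psi_n(x)-\psi(x)|}{\sqrt{\log(n)/(np_n)}+p_n}.$$

*(i) Almost surely $\Lambda\le\max\{C_1+C_2,\,C_3\}$, where*

$$C_1:=\tilde DMV(K)\sqrt{\frac{\tilde M}{\tilde m}},\qquad C_2:=\frac{D\tilde MV(K)}2\sqrt{\frac M{\tilde m}},\qquad C_3:=\frac{MV(K)L_{\tilde\psi}}{\tilde m^2}+\frac{L_\psi}{2\tilde m}.$$

*(ii) If also (A5) holds and $K$ is Lipschitz continuous on $[-1/2,1/2]$ with constant $L_K$, then $P\{\Lambda=D_0\}=1$ for a constant $D_0\le\max\{D_1+D_2,\,D_3\}$, where*

$$\begin{aligned}
D_1&:=2\tilde DM\tilde M^2\tilde m^{-2}\big(\sup(K)+L_K\tilde M\tilde m^{-1}\big),\\
D_2&:=D\tilde MM^{1/2}V(K)\tilde m^{-1/2},\\
D_3&:=2\tilde M^3ML_KL_{\tilde\psi}\tilde m^{-5}+2\sup(K)L_{\tilde\psi}\tilde M^2M\tilde m^{-4}+L_\psi\tilde m^{-1}.
\end{aligned}$$

A continuous, piecewise Lipschitz kernel is Lipschitz with the same constant, so part (ii) contains Theorem 3.1 of Weißbach (2004). It also admits jumps at $\pm1/2$, as in the uniform kernel, while part (i) admits jumps anywhere.

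The proof, given in the Appendix, works with one sample path at a time. It shows that $R_n(t)$ is close to $p_n/\tilde\psi(x)$ for every $t$ contributing to $\psi_n(x)$, treats box kernels, and then integrates over the boxes. The only probabilistic result it quotes is the zero-one law of Hewitt and Savage (1955): an event determined by an i.i.d. sequence and invariant under finite permutations has probability 0 or 1.

**Remark 1.** Weißbach displays the oscillation bound for $c=1$ and applies it with $c=M/\tilde m$ in his Section A.2. It must therefore be read as valid for constant multiples of $p_n$, and his constants depend on this reading.

To see this, take $[A,B]=[1,2]$, $p_n=n^{-1/2}$, $\theta>0$ and

$$\Psi(t)=\max\{t,0\},\quad \tilde\Psi=\theta\Psi,\quad \Psi_n=(1+\varepsilon_n)\Psi,\quad \tilde\Psi_n=(1+\theta\varepsilon_n)\tilde\Psi .$$

The bound for $c=1$ holds with $D=1$ and $\tilde D=\theta$. For large $n$ we have $\psi_n=1+\varepsilon_n$ on $[a,b]$, so $\Lambda=1$. Yet $D_3=0$, and $D_1+D_2\to0$ as $\theta\to0$.

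The rate itself needs only $c=1$. Cutting intervals into pieces of mass less than $p_n$ gives (1) below, and hence part (i), with each factor $\sqrt z$ in (1), $C_1$ and $C_2$ replaced by $1+z$.

**Remark 2.** For the empirical, Kaplan-Meier and Nelson-Aalen processes, Weißbach refers to Stute (1982) and Schäfer (1986) for the oscillation bound. Whenever the assumptions hold with $p_n=(\log(n)/n)^{1/3}$, we have $\varepsilon_n=p_n$, and the uniform error is almost surely $O((\log(n)/n)^{1/3})$.

## A Appendix

Fix $\alpha\in(1,2)$. Let $\eta_n$ be the supremum of $|\Psi_n(I)-\Psi(I)|$ over the intervals $I\subset(A,B)$ of length at most $\alpha p_n/\tilde m$, and define $\tilde\eta_n$ likewise. By (A1) and (A3), almost surely

$$\frac{\eta_n}{p_n}\le(D+o(1))\sqrt{\frac{\alpha M}{\tilde m}}\;\varepsilon_n,\qquad \frac{\tilde\eta_n}{p_n}\le(\tilde D+o(1))\sqrt{\frac{\alpha\tilde M}{\tilde m}}\;\varepsilon_n. \tag{1}$$

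Fix a sample path satisfying (1). Then

$$\delta_n:=\frac{\tilde\eta_n}{p_n}+\frac{\alpha^2L_{\tilde\psi}\,p_n}{\tilde m^2}\longrightarrow0 .$$

Take $n$ so large that $1+\delta_n<\alpha$ and $[a-\alpha p_n/\tilde m,\ b+\alpha p_n/\tilde m]\subset(A,B)$, and drop the index from $p_n,\eta_n,\tilde\eta_n,\delta_n,R_n$. For $x\in[a,b]$ put

$$r:=p/\tilde\psi(x)\in[p/\tilde M,\ p/\tilde m],\qquad N:=[x-\alpha r/2,\ x+\alpha r/2].$$

### A.1 Localization of the bandwidth

We claim that

$$|R(t)-r|\le\delta r\quad\text{for }t\in N,\qquad\qquad R(t)<2|x-t|\quad\text{for }t\notin N. \tag{2}$$

A window $W$ of length $\rho\le\alpha r$ about $t\in N$ stays within distance $\alpha r$ of $x$. Since $\rho\tilde\psi(x)=p\rho/r$,

$$|\tilde\Psi_n(W)-p\rho/r|\le\tilde\eta+L_{\tilde\psi}(\alpha r)^2\le\delta p .$$

Thus $\tilde\Psi_n(W)<p$ if $\rho<(1-\delta)r$, and $\tilde\Psi_n(W)\ge p$ if $\rho=(1+\delta)r$. This is the first claim.

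The window of length $\rho$ about $s$ lies in the window of length $\rho+2|t-s|$ about $t$. Hence $R(t)\le R(s)+2|t-s|$, and in particular $R$ is continuous. For $t\notin N$, take for $s$ the nearer endpoint of $N$. Then

$$R(t)\le(1+\delta)r+2|x-t|-\alpha r<2|x-t|,$$

which is the second claim.

### A.2 The error for a box kernel

For a bounded Borel function $g$ vanishing outside $[-1/2,1/2]$, define

$$T(g):=\int_N\frac1{R(t)}\,g\!\left(\frac{x-t}{R(t)}\right)d\Psi_n(t),\qquad S(g):=\int g(u)\,\psi(x-ru)\,du .$$

By (2), both are integrals of $g$ against finite measures, and $T(K)=\psi_n(x)$.

Let $J\subset[-1/2,1/2]$ be an interval with endpoints $u_1\le u_2$, and put $I:=[x-ru_2,\ x-ru_1]$. Then $S(\mathbf 1_J)=\Psi(I)/r\le M$.

A point $t\in N$ is counted in $T(\mathbf 1_J)$ when it lies between $x-R(t)u_2$ and $x-R(t)u_1$. By (2), these bounds differ from the endpoints of $I$ by at most $\delta r/2$. So the set of counted points contains $I^-$ and is contained in $I^+$. Here $I^-$ is the open, possibly empty, interval obtained by moving both endpoints of $I$ inward by $\delta r/2$, and $I^+$ is the closed interval obtained by moving them outward. Consequently

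$$\frac{\Psi_n(I^-)}{(1+\delta)r}\le T(\mathbf 1_J)\le\frac{\Psi_n(I^+)}{(1-\delta)r}.$$

Both intervals lie in $N$, so $|\Psi_n(I^\pm)-\Psi(I)|\le\eta+M\delta r$. Subtracting $S(\mathbf 1_J)=\Psi(I)/r$ gives

$$|T(\mathbf 1_J)-S(\mathbf 1_J)|\le\frac{\delta\Psi(I)+M\delta r+\eta}{(1-\delta)r}\le\frac{2M\delta+\tilde M\eta/p}{1-\delta}=:\Delta. \tag{3}$$

### A.3 The error for a general kernel

Write $K=K_+-K_-$, where $K_\pm(u)$ are the positive and negative variations of $K$ on $(-\infty,u]$. Both are nondecreasing, equal to $0$ for $u<-1/2$ and equal to $V(K)/2$ for $u>1/2$. Therefore

$$K=\int_0^{V(K)/2}\big(\mathbf 1_{\{K_+>s\}}-\mathbf 1_{\{K_->s\}}\big)\,ds .$$

For each $s$ the two sets are nested half-lines that agree outside $[-1/2,1/2]$. The integrand is thus $\pm\mathbf 1_J$ for a possibly empty interval $J\subset[-1/2,1/2]$. Fubini's theorem and (3) give $|T(K)-S(K)|\le V(K)\Delta/2$. Since $K$ is a probability density on $[-1/2,1/2]$, we also have $|S(K)-\psi(x)|\le L_\psi r/2$. Hence

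$$\sup_{x\in[a,b]}|\psi_n(x)-\psi(x)|\le\frac{V(K)}{1-\delta_n}\left(M\delta_n+\frac{\tilde M\eta_n}{2p_n}\right)+\frac{L_\psi\,p_n}{2\tilde m}.$$

By (1) and the definition of $\delta_n$, the right-hand side is at most

$$\big(\sqrt\alpha\,(C_1+C_2)+o(1)\big)\,\varepsilon_n+\big(\alpha^2C_3+o(1)\big)\,p_n .$$

Letting $\alpha\downarrow1$ along a sequence proves (i).

Under (A5), a finite permutation of the observations changes only finitely many of the $\psi_n$ and so leaves $\Lambda$ unchanged. By the zero-one law, $\Lambda$ is almost surely a constant $D_0$.

It remains to compare the constants. For the kernels in (ii), $V(K)\le2\sup(K)+L_K$. With $q:=\tilde M/\tilde m\ge1$ this gives

$$\begin{aligned}
D_1&=2\tilde DMq^2\big(\sup(K)+qL_K\big)\ \ge\ C_1,\\
D_2&=2C_2,\\
D_3&=2ML_{\tilde\psi}\tilde m^{-2}q^2\big(\sup(K)+qL_K\big)+L_\psi\tilde m^{-1}\ \ge\ C_3,
\end{aligned}$$

and (ii) follows from (i). ∎
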